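# A Self-Adaptive Splitting Method with a Condition-Free Linear Rate for Maximal Monotone General Variational Inequalities with Separable Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general variational inequalities whose $n$ variables form blocks of dimension at most $d$, coupled by linear constraints or by any maximal monotone operator. We assume that the blocks are maximal monotone and that a primal-dual solution exists. A randomized Peaceman–Rachford method with self-adjusting block-diagonal penalties is shown to reach relative residual $\varepsilon$, with probability $1-\eta$, in $O(\sqrt{nd}\,\ln^3(2n)\ln(2n/(\varepsilon\eta)))$ steps. Each step requires the exact solution of two proximal subproblems per block and one coupling subproblem, with positive definite, possibly nonsymmetric, penalties. No Lipschitz constant, error bound or condition number enters the estimate. For $d=1$ the method is deterministic, and the factor $\sqrt n$ is optimal up to logarithms among methods that access the coupling operator only through such subproblems.

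**Keywords:** General variational inequalities, separable operators, self-adaptive splitting, linear convergence, oracle complexity.

**AMS Subject Classification:** 90C33, 47H05, 90C60

## 1 Introduction

General variational inequalities (GVI) were introduced in [1]. We consider their separable, linearly constrained version in multiplier form: find $x_i\in\mathcal R^{d_i}$ $(i=1,\dots,N)$ and $\lambda$ such that

$$f_i(x_i)\in\mathcal X_i,\qquad (s-f_i(x_i))^\top(g_i(x_i)-A_i^\top\lambda)\ge0\quad\forall s\in\mathcal X_i,\qquad \sum_iA_if_i(x_i)=b. \tag{1}$$

Here $f_i,g_i$ map $\mathcal R^{d_i}$ into itself and $\mathcal X_i$ is closed and convex. We write $n=\sum_i d_i$, $d=\max_i d_i$ and $A=(A_1,\dots,A_N)$.

For two blocks, Sun and Tian [2], building on [3], proved global convergence of an approximate proximal point algorithm. Their aim was to profit from separability, but their subproblem still couples all variables, and no rate is given. This raises the question of how fast a proximal method can be when it treats the blocks separately.

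The known answers have different limitations.

- Splitting methods [4] converge linearly under strong monotonicity and Lipschitz continuity, at a rate governed by a condition number. With a fixed penalty and no regularity, the optimal dimension-free bound for the underlying fixed-point problem is of order $1/\varepsilon$ [6]. Variable penalties are allowed in [5], but their changes must be summable.
- Ellipsoid and cutting-plane methods [7,8] depend on $\ln(1/\varepsilon)$. The recent bound in [8] is linear in the dimension and does not use separability.
- Interior point methods [9] attain square-root bounds. They need barriers and, for variational inequalities, compatible operators.
- For convex minimization, [10] uses about $n\ln(1/\varepsilon)$ block subgradients in total. These are requested sequentially, and the method samples from convex bodies.

In this paper we show that a splitting method attains a square-root bound if its penalties are adjusted suitably. Suppose that the blocks are maximal monotone, that (1) is solvable, and that subproblems are solved exactly. For any integer $D\in[d,n]$, the method reaches relative residual $\varepsilon$, with probability $1-\eta$, using

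$$O\Big(\sqrt{n/D}\,\ln\frac{2n}{\varepsilon\eta}\Big)\ \text{penalty updates}\quad\text{and}\quad O\Big(\sqrt{nD}\,\ln^3(2n)\ln\frac{2n}{\varepsilon\eta}\Big)\ \text{splitting steps}.$$

For $N$ equal blocks and $D=d$, this improves the cutting-plane iteration bound by a factor $\sqrt N$, up to logarithms. For $D=n$, only logarithmically many matrix factorizations are needed. Scalar blocks include linear programs and maximal monotone complementarity problems. For the latter we prove a nearly matching lower bound when the operator is available only through diagonally penalized subproblems. We know of no earlier splitting method with these guarantees.

Alternating a simple iteration with rescaling is familiar from linear feasibility algorithms such as [11], and random two-point differences are standard [12]. The lower bound adapts the hidden chains and walls of [13,14], using a square-root Lasso map [15]. The new ingredients are the rule for the perturbation radii and the inequality of Lemma 3.2.

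Section 2 collects the tools. Section 3 gives the method and its convergence, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral. $P_{\mathcal K}$ and $N_{\mathcal K}$ denote the projection onto a closed convex set $\mathcal K$ and its normal cone. Operators are identified with their graphs. A matrix is called positive definite if its symmetric part is. The following facts are standard [16, Chapter 12].

**Lemma 2.1.** A relation $T$ is maximal monotone if and only if $T=\{(s,t):s-t=V(s+t)\}$ for an everywhere defined nonexpansive map $V$. In that case, for each positive definite $H$ and each $w$, exactly one $(s,t)\in T$ satisfies $Hs+t=w$.

Finding this pair is the *subproblem for $T$ with penalty $H$*. Put

$$T_i=\{(f_i(x),g_i(x)+y):f_i(x)\in\mathcal X_i,\ y\in N_{\mathcal X_i}(f_i(x))\},\qquad T=T_1\times\dots\times T_N.$$

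The subproblem for $T_i$ is the proximal GVI

$$f_i(x)\in\mathcal X_i,\qquad(s-f_i(x))^\top(g_i(x)+Hf_i(x)-w)\ge0\quad\forall s\in\mathcal X_i.$$

With $C=N_{\{s:As=b\}}$, $s_i=f_i(x_i)$ and $t=A^\top\lambda$, problem (1) becomes

$$(s,t)\in T,\qquad(s,-t)\in C. \tag{2}$$

We treat (2) for a general $C$.

**Assumptions.** (A) $T_1,\dots,T_N$ and $C$ are maximal monotone.

(B) Problem (2) has a solution. The least value of $\|s+t\|$ over all solutions is denoted by $R$, and need not be known.

(C) The subproblems for each $T_i$, and those for $C$ with block-diagonal penalty, are solved exactly.

For example, $T_i$ is maximal monotone if $f_i$ is the identity and $g_i$ is continuous and monotone. Under the hypotheses of [2], $g_i$ is a homeomorphism by invariance of domain, so $f_i\circ g_i^{-1}$ is continuous and monotone. Then $T_i$ is maximal whenever the relative interiors of $f_i(\mathcal R^{d_i})$ and $\mathcal X_i$ meet [16].

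**Definition 2.1.** Let $(\hat s,-\hat t)\in C$, and let $(s',t')\in T$ satisfy $s'+t'=\hat s+\hat t$. We call $(\hat s,\hat t)$ an *$\varepsilon$-solution* if $\|s'-\hat s\|\le\varepsilon R$.

For (1), write $s_i'=f_i(x_i)$ and $\hat t=A^\top\lambda$. Since $s_i'=P_{\mathcal X_i}[s_i'+t_i'-g_i(x_i)]$, the residuals $f_i(x_i)-P_{\mathcal X_i}[f_i(x_i)-g_i(x_i)+A_i^\top\lambda]$ used in [2] then have total norm at most $\varepsilon R$. Also $\|As'-b\|\le\|A\|\varepsilon R$.

Given a positive definite $H$ and a vector $p$, factor $(H+H^\top)/2=GG^\top$ and introduce the coordinates

$$u=G^{-1}(Hs+t-p),\qquad v=G^{-1}(H^\top s-t). \tag{3}$$

For the difference of two pairs we have $\Delta u+\Delta v=2G^\top\Delta s$ and $\Delta u-\Delta v=G^{-1}((H-H^\top)\Delta s+2\Delta t)$. Hence (3) is a bijection, and

$$\|\Delta u\|^2-\|\Delta v\|^2=4\,\Delta s^\top\Delta t. \tag{4}$$

**Lemma 2.2.** Given a matrix $Q$ with $\|Q\|<1$ and a vector $q$, put $E=GQG^{-1}$ and

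$$H^+=(I+E)^{-1}(H-EH^\top),\qquad p^+=(I+E)^{-1}(p+Gq). \tag{5}$$

Then $H^+$ is positive definite, and the new first coordinate of every pair satisfies

$$\|u^+\|\le(1-\|Q\|^2)^{-1/2}\|u-Qv-q\|.$$

**Proof.** The matrix $HE^\top-EH^\top$ is skew-symmetric. Thus the symmetric part of $(I+E)H^+(I+E)^\top$ is $G(I-QQ^\top)G^\top$, which is positive definite. With $y=u-Qv-q$ we have $(I+E)(H^+s+t-p^+)=Gy$. Therefore $\|u^+\|^2=y^\top(I-QQ^\top)^{-1}y$. ∎

Fix $\varepsilon\in(0,1]$. For a pair $(s,t)$ set

$$\hat s=s+\tfrac\varepsilon2(s+t),\qquad\hat t=t+\tfrac\varepsilon2(s+t), \tag{6}$$

and let $C_\varepsilon=\{(s,-t):(\hat s,-\hat t)\in C\}$.

**Lemma 2.3.** (a) $C_\varepsilon$ is maximal monotone. Problem (2) with $C_\varepsilon$ in place of $C$ has a unique solution $(s^*,t^*)$, and $y^*=s^*+t^*$ satisfies $\|y^*\|\le R$.

(b) Suppose that $(s,-t)\in C_\varepsilon$ and that $\|v(s,t)-v(s^*,t^*)\|\le\varepsilon^{3/2}R/3$ in some coordinates (3). Then $(\hat s,\hat t)$ is an $\varepsilon$-solution and $\|\hat s+\hat t-y^*\|\le\frac32\varepsilon R$.

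**Proof.** (a) By Lemma 2.1, the two conditions in (2) read $s-t=V_0(s+t)$ and $s+t=U_0(s-t)$, with $U_0,V_0$ nonexpansive. Passing to $C_\varepsilon$ replaces $U_0$ by $U_0/(1+\varepsilon)$. This gives maximality, and the contraction principle gives existence and uniqueness.

Let $y^\circ$ be a fixed point of $U_0V_0$ of norm $R$. Then $\|(1+\varepsilon)y^*-y^\circ\|\le\|y^*-y^\circ\|$. Squaring gives $\|y^*\|^2\le y^{*\top}y^\circ$, so $\|y^*\|\le R$.

(b) Take differences with $(s^*,t^*)$ and put $\zeta=\|\Delta s-\Delta t\|$. Then $\|\Delta s+\Delta t\|\le\zeta/(1+\varepsilon)$, and (4) yields

$$\|\Delta v\|^2\ge-4\Delta s^\top\Delta t\ge(1-(1+\varepsilon)^{-2})\zeta^2\ge\varepsilon\zeta^2/2.$$

Hence $\zeta\le\varepsilon R/2$ and $\|\hat s+\hat t-y^*\|\le\zeta+\varepsilon R$. Finally,

$$2\|s'-\hat s\|=\|V_0(\hat s+\hat t)-(s-t)\|\le\|\hat s+\hat t-y^*\|+\zeta\le2\varepsilon R.\qquad∎$$

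**Lemma 2.4.** Let $\xi,\xi^1,\dots,\xi^m$ be independent and uniform on the sphere of radius $\sqrt a$ in $\mathcal R^a$.

(a) If $\psi$ is real-valued, odd and 1-Lipschitz, then for $\tau\ge0$,

$$\Pr(|\psi(\xi)|>\tau)\le4e^{-\tau^2/2},\qquad\mathbb E\exp\big(\tfrac14(|\psi(\xi)|-\tau)_+^2\big)\le1+4e^{-\tau^2/2}.$$

(b) $\Pr\big(\|\frac1m\sum_j\xi^j\xi^{j\top}-I\|>\frac18\big)\le2a\,e^{-m/(134a)}$.

The first estimate is Lévy's inequality [17, Theorem 14.3.2], and the second follows by integrating the tail. Part (b) is the matrix Bernstein inequality [18, Theorem 1.4] for centered summands of norm at most $a$ and total variance at most $ma$.

## 3 Self-Adaptive Splitting Method and Global Convergence

Each block carries a pair $(H_i,p_i)$, and hence coordinates (3). By Lemma 2.1 and (4), the condition $(s_i,t_i)\in T_i$ reads $v_i=V_i(u_i)$, and $(s,-t)\in C_\varepsilon$ reads $u=U(v)$. The maps $V_i$ and $U$ are everywhere defined and nonexpansive. With $V=(V_1,\dots,V_N)$, the iteration $u\mapsto U(V(u))$ is the Peaceman–Rachford method.

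Fix an integer $D\in[d,n]$ and set

$$M=n/D,\qquad\ell=\lceil80+8\ln n\rceil,\qquad\beta=\frac1{1000\ell},\qquad m=D/\beta^2.$$

Since $\ln n\le(\ell-80)/8$ and $\ln\ell\le\ln80+(\ell-80)/80$, we have

$$5\cdot10^{10}\ell^3n^3\le e^{\ell/2}. \tag{7}$$

Let $I_k=\{km,\dots,km+m-1\}$.

**Algorithm 3.1. The self-adaptive splitting method**

**Step 0.** Given $\varepsilon$ and a number $K$ of cycles, set $H_i=I$ and $p_i=0$.

**Step 1.** If $U(V(0))=0$, go to Step 3. Otherwise set $u^0=0$ and $\sigma_{i0}=0$. For $k=0,\dots,\ell$ and $j\in I_k$, draw independent vectors $\xi_i^j$, uniform on the spheres of radius $\sqrt{d_i}$, and compute

$$v_i^\pm=V_i(u_i^j\pm\sigma_{ik}\xi_i^j),\qquad v_i^j=\frac{v_i^++v_i^-}2,\qquad h_i^j=\frac{v_i^+-v_i^-}{2\sigma_{ik}},\qquad u^{j+1}=U(v^j). \tag{8}$$

Here $h_i^j=0$ if $\sigma_{ik}=0$. After the steps in $I_k$, put

$$\nu_{ik}^2=\frac1m\sum_{j\in I_k}\|u_i^j\|^2,\qquad\nu_k^2=\sum_i\nu_{ik}^2,\qquad\omega_{i,k+1}=\sqrt{\nu_{ik}^2+\nu_k^2/M},\qquad\sigma_{i,k+1}=\frac{\beta\,\omega_{i,k+1}}{4D}.$$

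**Step 2.** For $k=1,\dots,\ell$ form

$$J_{ik}=\frac1m\sum_{j\in I_k}\xi_i^jh_i^{j\top},\qquad c_{ik}=\frac1m\sum_{j\in I_k}\xi_i^j\big(\xi_i^{j\top}u_i^j-h_i^{j\top}v_i^j\big).$$

Then set

$$S_i=\sum_{k=1}^\ell2^{-k}\omega_{ik},\qquad(J_i,c_i)=\frac1{S_i}\sum_{k=1}^\ell2^{-k}\omega_{ik}(J_{ik},c_{ik}),\qquad\alpha_i=\frac{S_i}{100\max_{i'}S_{i'}}.$$

If $\|J_i\|\le7$, update $(H_i,p_i)$ by (5) with $Q=\alpha_iJ_i$ and $q=\alpha_ic_i$. Otherwise leave this block unchanged. Return to Step 1 unless $K$ cycles are complete.

**Step 3.** Find $(s,t)$ with $(s,-t)\in C_\varepsilon$ and $v(s,t)=V(0)$. Output the pair (6).

**Remark 3.1.** One execution of (8) is a *splitting step*. Evaluating $V_i$ is a subproblem for $T_i$, and evaluating $U$ is a subproblem for $C$ itself. To see the latter, let $H,G$ be the block-diagonal matrices formed from the $H_i,G_i$, and put

$$\delta=\frac{\varepsilon}{2+2\varepsilon},\qquad B_1=(1-\delta)H^\top+\delta I,\qquad B_2=\delta H^\top+(1-\delta)I.$$

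By (6), the equation $H^\top s-t=Gv$ becomes $\tilde H\hat s-\hat t=B_2^{-1}Gv$, where $\tilde H=B_2^{-1}B_1$. This block-diagonal matrix is positive definite because $B_1B_2^\top$ is. For (1), it suffices to solve a linear system with matrix $A\tilde H^{-1}A^\top$, factored once per cycle. The remaining work is $O(nd)$ per step and $O(nd^2)$ per cycle.

Let $u^*,v^*$ be the current coordinates of $(s^*,t^*)$, so that $v^*=V(u^*)$ and $u^*=U(v^*)$. We measure progress by

$$\phi_i=\|u_i^*\|,\qquad\Phi=\sum_i\phi_i.$$

We shall show that Step 1 learns a relation $u_i^*\approx J_iv_i^*+c_i$. Step 2 then changes coordinates so that $u_i^*$ shrinks.

In the next three lemmas we fix one cycle with $\rho=\|U(V(0))\|>0$. Since $\|u^1\|=\rho$, we have $\nu_0\ge\rho/\sqrt m$ and $S_i>0$. The definitions also give, for $k\ge1$,

$$\sum_id_i\omega_{ik}^2\le2D\nu_{k-1}^2,\qquad\sum_id_i\sigma_{ik}^2\le\frac{\nu_{k-1}^2}{8m}. \tag{9}$$

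**Lemma 3.1.** Every iterate of the cycle satisfies $\|u^j\|\le2^{\ell-2}\nu_0/\sqrt M$.

**Proof.** Nonexpansiveness and the parallelogram law give $\|v_i^j-V_i(0)\|^2\le\|u_i^j\|^2+d_i\sigma_{ik}^2$. Put $b_k=\max_{j\le km}\|u^j\|$. By (9),

$$\|u^{j+1}\|\le\rho+\sqrt{\|u^j\|^2+b_k^2/(8m)},\qquad j\in I_k.$$

Induction gives $\|u^{km+a}\|\le a\rho+b_k\sqrt{1+a/(8m)}$ for $0\le a\le m$. Thus $b_{k+1}\le m\rho+1.1b_k$, with $b_0=0$. Consequently

$$b_{\ell+1}\le11m\rho\,(1.1)^\ell\le11m^{3/2}\nu_0\,2^\ell e^{-\ell/2}.$$

The assertion follows because (7) implies $44m^{3/2}\sqrt M\le e^{\ell/2}$. ∎

Define

$$e_i^j=\xi_i^{j\top}(u_i^*-u_i^j)-h_i^{j\top}(v_i^*-v_i^j),\qquad\bar e_{ik}=\frac1m\sum_{j\in I_k}|e_i^j|,$$

and

$$\Psi=\sum_iS_i\phi_i,\qquad X=\sum_{k=1}^\ell2^{-k}\sum_i\omega_{ik}\bar e_{ik},\qquad Z=\sum_{k=0}^\ell2^{-k}\nu_k^2.$$

**Lemma 3.2.** For every outcome of the random draws, $X\le24\beta\Psi$ and $Z\le24\Psi$.

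**Proof.** For either sign we have

$$\|v_i^*-v_i^j\mp\sigma_{ik}h_i^j\|\le\|u_i^*-u_i^j\mp\sigma_{ik}\xi_i^j\|.$$

Squaring and choosing the appropriate sign gives

$$2\sigma_{ik}|e_i^j|\le\|u_i^*-u_i^j\|^2-\|v_i^*-v_i^j\|^2+d_i\sigma_{ik}^2.$$

Sum over $i$ and use $\|u^*-u^{j+1}\|\le\|v^*-v^j\|$. With $\Gamma_j=\|u^j\|^2-2u^{*\top}u^j$, we obtain

$$2\sum_i\sigma_{ik}|e_i^j|\le\Gamma_j-\Gamma_{j+1}+\sum_id_i\sigma_{ik}^2. \tag{10}$$

Multiply (10) by $2^{-j/m}$ and sum over $0\le j<\bar j=(\ell+1)m$. On $I_k$ this weight lies between $2^{-k-1}$ and $2^{-k}$. Since $m\sigma_{ik}=\omega_{ik}/(4\beta)$, the left side sums to at least $X/(4\beta)$. By (9), the last term contributes at most $Z/16$.

As $\Gamma_0=0$, the differences contribute

$$-(2^{1/m}-1)\sum_{j<\bar j}2^{-j/m}\Gamma_j-2^{-(\bar j-1)/m}\Gamma_{\bar j}.$$

We have $\frac{\ln2}m\le2^{1/m}-1\le\frac1m$ and $-\Gamma_j\le2\sum_i\phi_i\|u_i^j\|-\|u^j\|^2$. Hence this contribution is at most

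$$2\sum_i\phi_i\sum_{k=0}^{\ell-1}2^{-k}\nu_{ik}+2^{1-\ell}\sum_i\phi_i\big(\nu_{i\ell}+\|u_i^{\bar j}\|\big)-\frac Z3.$$

The first term is at most $4\Psi$, because $\nu_{ik}\le\omega_{i,k+1}$. By Lemma 3.1, the second is at most $\Phi\nu_0/\sqrt M\le2\Psi$. Altogether,

$$\frac X{4\beta}+\frac Z4\le6\Psi.\qquad∎$$

**Lemma 3.3.** Put $\mu_i=\|u_i^*-J_iv_i^*-c_i\|$. We always have $\sum_iS_i\mu_i\le2D\Psi$. With probability at least $1-1/(100n)$,

$$\max_i\|J_i\|\le7\qquad\text{and}\qquad\sum_iS_i\mu_i\le\Psi/2. \tag{11}$$

If $d=1$, then (11) always holds.

**Proof.** Fix $i$ and $k\ge1$. Sums over $j$ run over $I_k$. With $\Xi=\frac1m\sum_j\xi_i^j\xi_i^{j\top}$, we have

$$u_i^*-J_{ik}v_i^*-c_{ik}=(I-\Xi)u_i^*+\frac1m\sum_j\xi_i^je_i^j. \tag{12}$$

Its norm is at most $D\phi_i+\sqrt D\,\bar e_{ik}$. Summing with weights $2^{-k}\omega_{ik}$ and applying Lemma 3.2 proves the first assertion.

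Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathcal R^{d_i}$ with at most $5^{d_i}$ points. Consider the following events.

(a) $\|\Xi-I\|\le1/8$.

(b) $\sum_j(|y^\top\xi_i^j|-\sqrt\ell)_+^2\le4d_i\ell$ for all $y\in\mathcal N$.

(c) $\sum_j(y^\top h_i^j)^2\le9m$ for all $y\in\mathcal N$.

(d) $|e_i^j|\le2\sqrt\ell\,\|u_i^*-u_i^j\|+d_i\sigma_{ik}$ for all $j$.

By Lemma 2.4, (a) fails with probability at most $2d_ie^{-\ell/2}$. By the same lemma, Markov's inequality and (7), (b) fails with probability at most

$$5^{d_i}\exp(4me^{-\ell/2}-d_i\ell)\le e^{-\ell/2}.$$

Given all earlier steps, $h_i^j$ is an odd 1-Lipschitz function of $\xi_i^j$. Thus the conditional expectation of $\exp((y^\top h_i^j)^2/4)$ is at most 5. It follows that (c) fails with probability at most $5^{d_i+m}e^{-9m/4}\le e^{-\ell/2}$.

For (d), write

$$e_i^j=\big[\xi_i^{j\top}(u_i^*-u_i^j)-h_i^{j\top}(v_i^*-V_i(u_i^j))\big]+h_i^{j\top}(v_i^j-V_i(u_i^j)).$$

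The bracket is odd and $2\|u_i^*-u_i^j\|$-Lipschitz in $\xi_i^j$. The other term has modulus at most $d_i\sigma_{ik}$. Hence (d) fails with probability at most $4me^{-\ell/2}$.

Over all $i$ and $k$, the failure probability is at most $6n\ell me^{-\ell/2}\le1/(100n)$, by (7). If $d_i=1$, all four events are certain, because $|\xi_i^j|=1$ and $|h_i^j|\le1$.

Now suppose that all the events hold. By (c), the matrix with rows $h_i^{j\top}$ has norm at most $6\sqrt m$. Together with (a), this gives $\|J_{ik}\|\le6\sqrt{9/8}<7$, and hence $\|J_i\|\le7$. By (b),

$$\Big\|\sum_j\xi_i^je_i^j\Big\|\le2\max_{y\in\mathcal N}\sum_j|y^\top\xi_i^j||e_i^j|\le2\sqrt\ell\sum_j|e_i^j|+4\sqrt{d_i\ell}\Big(\sum_j|e_i^j|^2\Big)^{1/2}.$$

Using (a) and (d), we can therefore bound the norm of (12) by

$$\frac{\phi_i}8+2\sqrt\ell\,\bar e_{ik}+8\ell\sqrt{d_i/m}\,(\phi_i+\nu_{ik}+d_i\sigma_{ik}).$$

Here $\sqrt{d_i/m}\le\beta$. The Cauchy–Schwarz inequality and (9) give

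$$\sum_i\omega_{ik}\sqrt{d_i/m}\,(\nu_{ik}+d_i\sigma_{ik})\le\beta(\sqrt2\,\nu_{k-1}\nu_k+\nu_{k-1}^2)\le\beta(2\nu_{k-1}^2+\nu_k^2/2).$$

Summing with the weights $2^{-k}\omega_{ik}$ and using Lemma 3.2, we conclude that

$$\sum_iS_i\mu_i\le\frac\Psi8+2\sqrt\ell X+8\ell\beta\Big(\Psi+\frac32Z\Big)\le\Big(\frac18+48\sqrt\ell\beta+296\ell\beta\Big)\Psi\le\frac\Psi2.\qquad∎$$

**Theorem 3.1.** Suppose that (A)–(C) hold. Let $\varepsilon,\eta\in(0,1]$, let $D\in[d,n]$ be an integer, and set

$$K=\Big\lceil1000\sqrt{n/D}\,\ln\frac{3\sqrt N}{\eta\,\varepsilon^{3/2}}\Big\rceil.$$

With probability at least $1-\eta$, Algorithm 3.1 returns an $\varepsilon$-solution. It uses at most $K$ penalty updates and

$$O\Big(\sqrt{nD}\,\ln^3(2n)\ln\frac{2n}{\varepsilon\eta}\Big)$$

splitting steps, with an absolute implied constant. If $d=1$, the method is deterministic and always succeeds, even with $\eta=1$.

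**Proof.** If the test in Step 1 succeeds, then $u^*=0$ by uniqueness, and we keep $\Phi=0$ thereafter. Otherwise, for an updated block, Lemma 2.2 gives

$$\phi_i^+\le\frac{(1-\alpha_i)\phi_i+\alpha_i\mu_i}{\sqrt{1-49\alpha_i^2}}\le\Big(1-\frac34\alpha_i\Big)\phi_i+1.01\,\alpha_i\mu_i.$$

Here we used $\alpha_i\le1/100$, which implies $(1-49\alpha_i^2)^{-1/2}\le1+\alpha_i/4$.

The $\alpha_i$ are proportional to the $S_i$. Moreover,

$$\nu_{k-1}/\sqrt M\le\omega_{ik}\le\nu_{k-1}\sqrt{1+1/M},$$

so $\alpha_i\ge1/(142\sqrt M)$. When (11) holds, it follows that

$$\Phi^+\le\Phi-0.245\sum_i\alpha_i\phi_i\le\Big(1-\frac1{600\sqrt M}\Big)\Phi.$$

In every case, the first assertion of Lemma 3.3 gives $\Phi^+\le(1+D/40)\Phi$. Conditionally on the earlier cycles, therefore,

$$\mathbb E\,\Phi^+\le\Big[1-\frac1{600\sqrt M}+\frac1{100n}\Big(\frac1{600}+\frac D{40}\Big)\Big]\Phi\le\Big(1-\frac1{1000\sqrt M}\Big)\Phi.$$

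Initially $\Phi\le\sqrt N R$, by Lemma 2.3(a). After $K$ cycles we have $\mathbb E\,\Phi\le\eta\varepsilon^{3/2}R/3$. Thus $\Phi\le\varepsilon^{3/2}R/3$ with probability at least $1-\eta$. Since $\|V(0)-v^*\|\le\|u^*\|\le\Phi$, Lemma 2.3(b) applies to the output.

Each cycle has $(\ell+1)m=O(D\ln^3(2n))$ steps, which gives the count. If $d=1$, changing the sign of $\xi_i^j$ changes neither $v_i^j$ nor $(J_{ik},c_{ik})$, and (11) always holds. ∎

**Corollary 3.1.** Under (A)–(C), run Algorithm 3.1 with $\varepsilon=\eta=2^{-2^a}$ for $a=1,2,\dots$, with $K$ as above. Almost surely, the outputs converge to the solution of (2) with least $\|s+t\|$.

**Proof.** By the Borel–Cantelli lemma, Lemma 2.3(b) applies to all but finitely many runs. As $\varepsilon\to0$, every cluster point of the bounded family $y^*$ is a fixed point of $U_0V_0$ of norm at most $R$. The fixed-point set is closed and convex, so there is only one such point. Hence $\hat s+\hat t$ converges to it. By Lemma 2.1, $(s',t')$ converges to the corresponding solution, and so does $(\hat s,\hat t)$. ∎

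## 4 Optimality for Scalar Blocks

Take $T=N_{\mathcal R^n_+}$, so that (2) is a monotone complementarity problem. A method may perform arbitrary computations, but learns about $C$ only by calling its subproblem with positive diagonal penalties of its choice.

We use the fixed coordinates $u=s+t$ and $v=s-t$. Then $T$ is given by $v=|u|$, componentwise, and the coupling condition is $u=U_0(v)$. A call returns the unique solution of

$$v=Qu+q,\qquad u=U_0(v), \tag{13}$$

where $Q=(I+H)^{-1}(I-H)$ is diagonal, $\|Q\|<1$, and $q$ is chosen by the method.

For large $n$, put $\Lambda=4\ln n$, $L=\lfloor\sqrt n/(4\Lambda)\rfloor$ and $\gamma=1-1/L$. An instance consists of $L$ *links* $(i_l,\tau_l)$, with distinct indices $i_l$ and signs $\tau_l=\pm1$.

Let $\mathbf e_i$ be the coordinate vectors and $a_l=\mathbf e_{i_1}+\dots+\mathbf e_{i_l}$. Let $\mathcal K_l$ be the convex cone generated by $a_1,\dots,a_l$, with $a_0=0$ and $\mathcal K_0=\{0\}$. Since $\|a_l/L\|\le L^{-1/2}<1$, the equation

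$$x=P_{\mathcal K_l}\big[v-\|v-x\|\,a_l/L\big] \tag{14}$$

has a unique solution $x_l(v)$.

Let the linear map $B$ send $\mathbf e_{i_l}$ to $\tau_{l+1}\mathbf e_{i_{l+1}}$ for $l<L$, and all other coordinate vectors to zero. Define

$$W_l(v)=\tau_1\mathbf e_{i_1}+\gamma Bx_l(v).$$

The instance is $U_0=W_L$. Note that $W_{l-1}$ depends only on the first $l$ links.

**Lemma 4.1.** Each $W_l$ is a $\sqrt\gamma$-contraction. For large $n$, every $(1/n)$-solution of the instance satisfies $\{i:v_i>0.2\}=\{i_1,\dots,i_L\}$.

**Proof.** With $y=v-x$, equation (14) says that $y-\|y\|a_l/L\in N_{\mathcal K_l}(x)$. Monotonicity of the normal cone gives $\Delta y^\top\Delta x\ge-L^{-1/2}\|\Delta y\|\|\Delta x\|$. Hence $\|\Delta v\|^2\ge\gamma\|\Delta x\|^2$, which proves the first assertion.

The vector $v^\circ=\sum_l\gamma^{l-1}\mathbf e_{i_l}$ lies in $\mathcal K_L$. Thus $x_L(v^\circ)=v^\circ$ and $|W_L(v^\circ)|=v^\circ$, so $R\le\sqrt L$.

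A $(1/n)$-solution satisfies $\||W_L(v)|-v\|\le2R/n$. By the contraction property, $\|v-v^\circ\|\le4L^{3/2}/n<0.1$. The nonzero entries of $v^\circ$ are at least $1/e$, and the second assertion follows. ∎

For a given call, let $\varrho_l$ be the norm of $q$ after the coordinates $i_1,\dots,i_l$ are deleted.

**Lemma 4.2.** Suppose that, for some $1\le l\le L$, we have $\tau_lQ_{i_li_l}\le0$ and

$$\sum_{r=l}^{l+j-1}|q_{i_r}|\le\frac jL\varrho_l,\qquad1\le j\le L-l+1. \tag{15}$$

Then (13) has the same solution for $W_L$ as for $W_{l-1}$.

**Proof.** Let $(u,v)$ be the solution for $W_{l-1}$. Put $x=x_{l-1}(v)$, $y=v-x$ and $z=y-\|y\|a_L/L$. Outside $\{i_1,\dots,i_l\}$ we have $y=q$, so $\|y\|\ge\varrho_l$. Since $\tau_lu_{i_l}\ge0$, we also have $y_{i_l}\le|q_{i_l}|$.

The vector $a_L-a_{l-1}$ is orthogonal to $\mathcal K_{l-1}$. Therefore (14) gives $z^\top x=0$ and $z^\top a_r\le0$ for $r<l$. For $r\ge l$, (15) gives $z^\top(a_r-a_{l-1})\le0$. Thus $z\in N_{\mathcal K_L}(x)$, which means that $x=x_L(v)$. ∎

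**Theorem 4.1.** Let $n$ be sufficiently large. For every randomized method making at most $\sqrt n/(2000\ln^2n)$ calls (13), there is a complementarity problem satisfying (A) and (B) on which it returns a $(1/n)$-solution with probability less than $1/2$.

**Proof.** Choose all indices and signs independently and uniformly. The indices are distinct with probability at least $1-L^2/n=1-o(1)$. Fix the random bits of the method.

We simulate its calls while disclosing links in order. The undisclosed indices will remain independent, each uniform on its own set of at least $n/2$ values. Their signs will remain independent and uniform. The simulation stops if all links are disclosed or two disclosed indices coincide.

*An attempt to answer a call.* Let $l$ be the first undisclosed link. Set $z_i=|q_i|/\varrho_{l-1}$ outside the disclosed indices, and $z_i=0$ on them. If $\varrho_{l-1}=0$, set $z=0$. The sets

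$$\mathcal S_j=\{i:z_i>j/(\Lambda L)\}$$

have at most $n/(16j^2)$ elements. Call $j$ *heavy* if $i_{l+j-1}\in\mathcal S_j$.

Let $j^*$ be the largest heavy $j$, or 1 if there is none, and disclose the next $j^*$ links. The attempt succeeds if no $j$ is heavy and $\tau_lQ_{i_li_l}\le0$. In that case we answer using $W_{l-1}$. Otherwise we make another attempt for the same call.

*The invariant.* For a link that stays undisclosed, an attempt reveals only that its index lies outside one set $\mathcal S_j$. Successive attempts involve different values of $j$ for that link. Hence at most $\sum_jn/(16j^2)<n/2$ values are ever excluded, and the invariant is preserved.

*The number of disclosed links.* Given the past, $j$ is heavy with probability at most $1/(8j^2)$. Thus an attempt succeeds with probability at least $\frac12(1-\pi^2/48)>1/3$, and

$$\mathbb E\,j^*\le1+\sum_{j\le L}\frac1{8j}\le\ln n.$$

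A call therefore discloses at most $3\ln n$ links in expectation. There are at most $L/(100\ln n)$ calls. By Markov's inequality, all links are disclosed with probability at most $0.03$.

*Correctness of the answers.* In a given attempt, consider

$$Y_j=\frac{\Lambda L}j\sum_{r=1}^jz_{i_{l+r-1}}\mathbf 1[r\text{ is not heavy}].$$

Conditionally on the past, this is a sum of independent variables in $[0,1]$. Since $\sum_iz_i\le\sqrt n$, its mean is at most $2\Lambda L/\sqrt n\le1/2$. Hence $\mathbb Ee^{Y_j}\le e^{(e-1)/2}<3$, and $\Pr(Y_j>\Lambda/2)\le3/n^2$.

In a successful attempt, $\varrho_l\ge\varrho_{l-1}/2$. If the indices are distinct and all $Y_j\le\Lambda/2$, then (15) holds, and the answer is correct by Lemma 4.2. There are at most $L$ attempts. The probability of having distinct indices and an incorrect answer is therefore at most $3L^2/n^2$.

*The output.* If the last link is undisclosed, any set of $L$ indices computed from the simulated answers contains $i_L$ with probability at most $2L/n$. By Lemma 4.1, the success probability, conditional on distinct indices, is at most $0.03+o(1)$. Averaging over the random bits of the method yields the required instance. ∎

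With $D=1$, Theorem 3.1 solves these problems to the same accuracy in $O(\sqrt n\ln^4n)$ calls. Their complexity in this model is therefore $\sqrt n$, up to logarithmic factors.

## 5 Conclusions

For solvable separable GVIs with maximal monotone blocks, self-adjusting penalties give a splitting method whose iteration bound depends only on the dimensions, the relative accuracy and the failure probability. For scalar blocks and a coupling operator accessed through its subproblems, the dependence on $n$ is optimal up to logarithms.

The analysis assumes exact arithmetic and exact subproblem solutions. The penalties may become ill-conditioned, and the constants are far too large to suggest practical performance. The lower bound uses a nonlinear coupling operator, so it does not apply to explicitly given linear constraints. We have not determined the optimal dependence on $d$ or the optimal number of penalty updates.
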